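# A SHARP EXACTNESS THRESHOLD FOR THE LOCAL RELAXATION OF RANDOMLY PERTURBED MPECS WITH AN EXACT PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local relaxation $R(t)$ of Veelken and Ulbrich reproduces a regular solution of a mathematical program with equilibrium constraints (MPEC) once $t$ falls below a positive threshold. We determine how small this threshold can be after a random affine function is added to the objective and to every constraint. Let the inequality constraints confine the variables to a fixed cube, and let a large number $K$ bound the dimensions, the smoothness constants of the $C^{2,1}$ data and the reciprocal noise level. With probability at least $1-1/K$, if the $\ell_1$ penalty function with parameter $K$ is exact, then the MPEC and $R(t)$ have the same unique global solution for all $t\le K^{-C\log K/\log\log K}$. No convexity, linear independence or second order condition is assumed. The order of the exponent is optimal, already for linear data, so no inverse polynomial parameter suffices. If the relaxed problems are solved globally and $t$ is reduced geometrically, the hardest perturbed problems with an exact penalty need $\Theta(\log^2K/\log\log K)$ outer iterations to reach their exact solution.

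**1. Introduction.** This paper is concerned with problems of the form

$$(1.1)\qquad \min\ f(x)\quad\text{s.t.}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge 0,$$

with $x\in\mathbb R^n$ and $p$ complementarity pairs. Such problems are commonly solved through a family of nonlinear programs whose feasible sets shrink to that of (1.1) as a parameter $t$ tends to zero. Scholtes' scheme [Sch01] is the prototype. Later schemes and their limit points are studied in [HKS13, KS15, LS26].

The relaxation $R(t)$ of Veelken and Ulbrich [VU10] alters a pair $(G_j,H_j)$ only within distance $t$ of the origin, and can therefore be exact for $t>0$. By [VU10, Theorem 4.1], a strongly stationary point $x^*$ with a second order sufficient condition is a strict local solution of $R(t)$ when $t$ is at most the smallest positive entry $\tau(x^*)$ of $(G(x^*),H(x^*))$. This suggests finite termination. However, the hypotheses may fail, $R(t)$ may have better solutions far from $x^*$, and $\tau(x^*)$ may be arbitrarily small. We ask how small $t$ has to be for a typical problem.

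Linear independence and nondegeneracy hold generically [SR79, SS01, JRS09, DIL16], but these results give no margins, and quantitative estimates such as [Yom83, BHP18] are exponential in the dimension. Smoothed analysis [ST04], which studies small random perturbations of an arbitrary problem, gives inverse polynomial margins for linear programs [DST03, ST03] and for binary linear programs [BV06]. One might expect the same for (1.1).

This expectation is wrong. Let $K$ bound the dimensions, the smoothness constants, the reciprocal noise level and an exact penalty parameter, and let the inequality constraints confine $x$ to a fixed cube. For the hardest problems, the threshold for global exactness is

$$t=K^{-\Theta(\log K/\log\log K)}.$$

Theorem 5.1 proves the sufficiency of this order for general nonconvex data. Corollary 5.1 replaces the penalty hypothesis by an error bound for the equality and complementarity constraints alone. Theorem 6.1 proves the necessity for linear data with all coefficients perturbed. The results concern global solutions, and we make no claim about the cost of solving $R(t)$. The absolute constants are far from practical size.

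Both bounds reflect one mechanism. A pair that is very close to the origin offers the optimizer a cheap binary choice. Polylogarithmically many such choices can cancel the noise in another constraint by a further power of $K$, which produces a still smaller pair. Section 6 builds this cascade. Sections 3 and 4 show that no cascade can be substantially longer.

Several tools are borrowed. The gap estimate in Section 6 is the isolation argument of [MVV87, BV06]. Its continuous counterpart, Lemma A.1, uses the Alexandrov–Bakelman–Pucci contact set method. Lemma 4.4 is a quantitative Sard argument in the spirit of [Yom83], and Lemma A.2 rests on [GT01]. Random branches, which we use for counting, are used algorithmically in [HLZZ26].

**2. Preliminaries.** Let $\mathcal C=\{(\alpha,\beta)\ge0:\alpha\beta=0\}$. The relaxation of [VU10] replaces $\mathcal C$ by

$$\mathcal C(t)=\{(\alpha,\beta)\ge 0:\ \alpha+\beta\le\phi(\alpha-\beta,t)\},$$

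where $\phi(\cdot,t)$ is a convex $C^2$ function that exceeds $|\cdot|$ on $(-t,t)$ and equals it elsewhere. We need only two of its properties [VU10, Lemmas 3.2 and 3.4]:

$$(2.1)\qquad \mathcal C\subset\mathcal C(t)\subset\mathcal C\cup\{(\alpha,\beta)\ge0:\alpha+\beta\le t\},$$

$$(2.2)\qquad \text{if } 0\le\beta<t,\text{ then }\mathcal C(t)\text{ contains all nonnegative pairs near }(0,\beta).$$

Write the constraints of (1.1) as $\Gamma(x)\in D\subset\mathbb R^m$, where $\Gamma=(g,h,G,H)$ and $D$ is a product of copies of $[0,\infty)$, $\{0\}$ and $\mathcal C$. A *branch* of $D$ is obtained by replacing each copy of $\mathcal C$ by one of its two half-axes.

Let $\omega=(c,a,E)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n}$ be uniformly distributed on the cube $\Omega$ of all triples with entries in $[-\sigma,\sigma]$. Put

$$F_\omega(x)=f(x)-c^Tx,\qquad s_\omega(x)=\Gamma(x)+Ex+a,\qquad B=[-2,2]^n.$$

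The problem $\mathrm{MPEC}_\omega$ is to minimize $F_\omega$ over all $x\in B$ with $s_\omega(x)\in D$. Replacing $\mathcal C$ by $\mathcal C(t)$ gives $R_\omega(t)$.

ASSUMPTIONS 2.1. *$K$ is an integer that exceeds a sufficiently large absolute constant, and:*

1. *$n+m\le K$ and $1/K\le\sigma\le1$.*
2. *$f,\Gamma_1,\dots,\Gamma_m$ are $C^2$ near $B$. On $B$, their gradients and Hessians have norm at most $K$, and their Hessians are $K$-Lipschitz.*
3. *For every $\omega\in\Omega$, each $x\in B$ that satisfies the perturbed constraints $g\ge0$ lies in $[-1,1]^n$.*

These assumptions are in force in Sections 3–5. We write $|\cdot|$ for the Euclidean and spectral norms, $|\cdot|_\infty$ for the largest modulus of an entry, and $\operatorname{dist}$ for the $\ell_1$ distance. Logarithms have base 2.

DEFINITION 2.1. Let $P_\omega=F_\omega+K\operatorname{dist}(s_\omega(\cdot),D)$. The set $\mathcal E$ consists of all $\omega\in\Omega$ for which this penalty function is *exact*, that is, attains its minimum over $B$ at a feasible point of $\mathrm{MPEC}_\omega$.

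The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le K^CY$. Unless stated otherwise, these constants do not depend on any parameter introduced below.

**3. Properties of the Perturbed Problem.** For $r\ge0$ let $\chi_r(\alpha)=\sqrt{\alpha^2+r^2}$, with the convention $\chi_0'(0)=0$, and put

$$D_r(\alpha',\alpha)=\chi_r(\alpha')-\chi_r(\alpha)-\chi_r'(\alpha)(\alpha'-\alpha)\ge0.$$

A direct computation gives

$$(3.1)\qquad D_0(\alpha',0)=|\alpha'|,\qquad D_r(\alpha',\alpha)\ge\tfrac14|\alpha'|-r\quad\text{if }|\alpha|\le r.$$

Let $\mathcal R=\{0\}\cup\{K^{-i}:i=0,\dots,K\}$.

LEMMA 3.1. *With probability at least $1-K^{-2}$, $P_\omega$ has a unique minimizer $x$ on $B$, and for all $y\in B$,*

$$(3.2)\qquad |y-x|^2+\sum_{i=1}^m\sum_{r\in\mathcal R}D_r\big(s_{\omega,i}(y),s_{\omega,i}(x)\big)\lesssim P_\omega(y)-P_\omega(x).$$

*Proof.* Fix $a$ and $E$. For $0<\varrho<K^{-K}$ set

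$$\varphi(y)=\mu\Big(m|\mathcal R|K\,|y|^2+\sum_{i,r}\chi_{\max(r,\varrho)}(s_{\omega,i}(y))\Big).$$

Since $|\chi_r'|\le1$ and $|\nabla^2s_{\omega,i}|\le K$, the difference $\varphi(y)-\varphi(x)-\nabla\varphi(x)^T(y-x)$ is at least $\mu$ times the left side of (3.2), with $D_\varrho$ in place of $D_0$. In particular, $\varphi$ is strictly convex. Choose $\mu\gtrsim1$, independently of $\varrho$, such that $n|\nabla\varphi|_\infty/\sigma\le K^{-2}$.

By Lemma A.1, the modified inequality holds with probability at least $1-K^{-2}$. Along a sequence $\varrho\to0$, it therefore holds infinitely often with at least this probability. The point $x$ is always the unique minimizer of $P_\omega$, so we may pass to the limit. □

Let $\omega\in\mathcal E$ satisfy (3.2). Then $x$ is feasible and interior to $B$. We use the notation

$$s=s_\omega(x)\ge0,\qquad A=\{i:s_i=0\},\qquad J=\Gamma'(x)+E.$$

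Near $s$ we have $\operatorname{dist}(s',D)\le\sum_{i\in A}|s_i'|$. Hence $x$ locally minimizes $F_\omega+K\sum_{i\in A}|s_{\omega,i}|$, and there is $\lambda\in[-K,K]^A$ with

$$(3.3)\qquad c=\nabla f(x)-J_A^T\lambda,\qquad a_A=-\Gamma_A(x)-E_Ax.$$

For fixed $E$ and $A$, the right sides define a $C^1$ map of $(x,\lambda)$ between spaces of equal dimension. Its critical values form a null set by Sard's theorem. Let $\mathcal G$ be the set of all $\omega\in\mathcal E$ that satisfy (3.2) and avoid these null sets. Then $\Pr(\mathcal E\setminus\mathcal G)\le K^{-2}$.

For $\omega\in\mathcal G$, the matrix $J_A$ has full row rank, which is the MPEC-LICQ. Let $W=\nabla^2f(x)-\sum_{i\in A}\lambda_i\nabla^2\Gamma_i(x)$. Let $A_+\subset A$ consist of the active components of $g$ and both components of every pair that equals $(0,0)$.

LEMMA 3.2. *Let $\omega\in\mathcal G$. Then $\lambda_i\gtrsim1$ for $i\in A_+$, so $x$ is strongly stationary. For $\delta\in\ker J_A$ and $r\in\mathcal R\setminus\{0\}$,*

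$$(3.4)\qquad |\delta|^2+\frac1r\sum_{i:\,s_i\le r}(J_i\delta)^2\lesssim\delta^TW\delta\lesssim|\delta|^2 .$$

*Proof.* Let $i\in A_+$. There is a curve $y(\vartheta)$ starting at $x$ on which constraint $i$ has the value $\vartheta$ and the other active constraints vanish. It is feasible for small $\vartheta\ge0$, and $P_\omega$ increases by $\lambda_i\vartheta+o(\vartheta)$ along it. The term $D_0$ in (3.2) gives $\lambda_i\gtrsim1$.

Next take a $C^2$ curve with $y(0)=x$ and $y'(0)=\delta$ on which all active constraints vanish. Now $P_\omega$ increases by $\frac12\vartheta^2\delta^TW\delta+o(\vartheta^2)$. Since $\chi_r''\ge1/(3r)$ on $[-r,r]$, comparing second order terms in (3.2) gives the first inequality in (3.4). The second follows from $|\lambda|_\infty\le K$. □

We will estimate probabilities on small sets of perturbations. A bar marks the quantities that belong to a second perturbation $\bar\omega\in\mathcal G$.

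DEFINITION 3.1. Let $0<\varepsilon\le K^{-6}$. A *cell* of size $\varepsilon$ is a set of the form

$$Q=\big\{\omega:\ |c-c_0|_\infty\le\varepsilon,\ \ |E-E_0|_\infty\le K^{-C_1}\varepsilon,\ \ |a-a_0+(E-E_0)x_0|_\infty\le(1+\tfrac1K)\varepsilon^2\big\}.$$

A *cluster* in $Q$ is a measurable subset of $\mathcal G\cap Q$ in which any two points $\omega,\bar\omega$ satisfy

$$(3.5)\qquad |x-\bar x|\lesssim\varepsilon,\qquad |s_{\bar A}|\lesssim\varepsilon^2,\qquad|\bar J_{\bar A}(x-\bar x)|\lesssim\varepsilon^2.$$

Its *density* is its volume divided by that of $Q$. The absolute constants in this definition are those produced by the next proof.

LEMMA 3.3. *Let $Z\subset\mathcal G$ be measurable. If every cluster of size $\varepsilon$ contained in $Z$ has density at most $\gamma$, then $\Pr(Z)\le6\gamma$.*

*Proof.* We first prove a stability estimate. Let $\bar\omega\in\mathcal G$. Let $\omega$ be any triple with $|c-\bar c|+|E-\bar E|\lesssim\varepsilon$ and $|s_\omega(\bar x)-s_{\bar\omega}(\bar x)|\lesssim\varepsilon^2$, and let $x$ minimize $P_\omega$ on $B$. Then

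$$P_{\bar\omega}(x)-P_{\bar\omega}(\bar x)\le(P_{\bar\omega}-P_\omega)(x)-(P_{\bar\omega}-P_\omega)(\bar x)\lesssim\varepsilon|x-\bar x|+\varepsilon^2 .$$

By (3.2), $|x-\bar x|\lesssim\varepsilon$ and $|s_{\bar\omega,\bar A}(x)|\lesssim\varepsilon^2$. Taylor's formula and $|s_\omega(x)-s_{\bar\omega}(x)|\lesssim\varepsilon^2$ now give (3.5).

For $\omega\in Z$ let $N(\omega)$ be the set of all triples $\omega_0$ with

$$|c-c_0|_\infty\le\varepsilon,\qquad|E-E_0|_\infty\le K^{-C_1}\varepsilon,\qquad|s_\omega(x)-s_{\omega_0}(x)|_\infty\le\varepsilon^2,$$

where $x=x(\omega)$. These sets have a common volume $V$ and lie in a cube of volume at most $2\operatorname{vol}\Omega$.

Fix $\omega_0$ and a minimizer $x_0$ of $P_{\omega_0}$, and put $Z'=\{\omega\in Z:\omega_0\in N(\omega)\}$. The stability estimate gives $|x(\omega)-x_0|\lesssim\varepsilon$ on $Z'$. For large $C_1$, it follows that $Z'$ lies in the cell defined by $\omega_0$ and $x_0$, whose volume is at most $3V$. It also follows that the stability estimate applies to any two points of $Z'$. Thus $Z'$ is a cluster. Fubini's theorem yields $V\operatorname{vol}Z\le2\operatorname{vol}\Omega\cdot3V\gamma$. □

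**4. Reduction of the Degeneracy.** We now measure how degenerate the solution looks at a given resolution. A *scale* is a number $R=K^{-i}$ with an integer $0\le i\le K/4$.

DEFINITION 4.1. For $\omega\in\mathcal G$ and $R>0$, let $k(\omega,R)$ be the number of indices with $0<s_i\le R^2$. Let $j(\omega,R)$ be the number of those among the $|A|$ singular values of $J_A$ that are at most $R$. Put

$$\deg(\omega,R)=k(\omega,R)+j(\omega,R)\le m,\qquad d(\omega)=n-|A|.$$

Both $k$ and $j$ are nondecreasing in $R$. Throughout this section, $R$ is a scale, $\kappa\ge1$ is an integer, and

$$\zeta=K^{-C_2},\qquad\varepsilon=\zeta R,\qquad R'=\zeta^2R,$$

where $C_2$ is a sufficiently large absolute integer. All clusters have size $\varepsilon$.

LEMMA 4.1. *Suppose that $k(\cdot,R)\le\kappa$ on a cluster, and let $\bar\omega$ belong to it.*

1. *For every $\omega$ in the cluster, $s_i\le R^2$ for $i\in\bar A$ and $\bar s_i\le R^2$ for $i\in A$. Hence $|A\triangle\bar A|\le2\kappa$.*
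2. *The points $x(\omega)$ are covered by at most $\zeta^{-2(d(\bar\omega)+j(\bar\omega,R))}$ balls with centers in $B$ and radius $\lesssim R'$.*

*Proof.* The first part follows from (3.5), applied in both orders. For the second, consider the span of $\ker\bar J_{\bar A}$ and the right singular vectors of $\bar J_{\bar A}$ with singular values at most $R$. It has dimension $d(\bar\omega)+j(\bar\omega,R)$. By (3.5), the component of $x-\bar x$ in this space has norm $\lesssim\varepsilon$, and the orthogonal component has norm $\lesssim\varepsilon^2/R=R'$. Take a net of mesh $R'=\zeta\varepsilon$ for the first component. □

The next lemma uses the random matrix $E$. It shows that a highly degenerate solution must have nearly $n$ active constraints.

LEMMA 4.2. *Outside an event of probability at most $K^{-3}$, every $\omega\in\mathcal G$ with $\deg(\omega,R)\le\kappa$ satisfies*

$$j(\omega,R')<8\sqrt\kappa\qquad\text{and}\qquad\min\{k(\omega,R'),d(\omega)\}<8\sqrt\kappa .$$

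*Proof.* Consider a cluster of exceptions, fix $\bar\omega$ in it, and let $u=\lceil8\sqrt\kappa\rceil$. If $\omega$ violates the first inequality, put $I=A$. Otherwise let $I$ consist of $A$ and $u$ indices with $0<s_i\le R'^2$. In the latter case, $J_I$ has norm $\lesssim R'$ on $\ker J_A$ by (3.4). In both cases,

$$(4.1)\qquad\sigma_{|I|-u+1}(J_I)\lesssim R',$$

where $\sigma_l$ denotes the $l$-th largest singular value. Moreover, $w=n-|I|+u$ satisfies $w\ge\max\{u,d(\omega)\}$.

Lemma 4.1 gives $|I\triangle\bar A|\le3\kappa$, so at most $K^{3\kappa}$ sets $I$ occur. It also gives $d(\bar\omega)+j(\bar\omega,R)\le w+3\kappa$.

Fix $I$ and a ball of the cover, with center $z$. If $x$ lies in this ball, then (4.1) also holds for $\Gamma_I'(z)+E_I$. Within the cell, the entries of $E$ are independent and uniform on intervals of length $\gtrsim\varepsilon$. By Lemma A.2, this event has relative volume at most $(K^C\zeta)^{uw}\le\zeta^{uw/2}$.

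Summing over the balls gives at most $\zeta^{uw/2-2w-6\kappa}$. As $w\ge u\ge8$, the exponent is at least $uw/4-6\kappa\ge10\kappa$. The density is therefore at most $K^{3\kappa}\zeta^{10\kappa}\le K^{-4}$, and Lemma 3.3 applies. □

The following lemma is the main step. Its factor $1/\log K$ accounts for the term $\log\log K$ in the threshold.

LEMMA 4.3. *Let $\nu\ge0$ be an integer. Outside an event of probability at most $K^{-3}$, every $\omega\in\mathcal G$ with $k(\omega,R)\le\kappa$ and $d(\omega)+j(\omega,R)\le\nu$ satisfies*

$$k(\omega,R')\le\frac{\kappa}{\log K}+3\nu .$$

*Proof.* Consider a cluster of exceptions, fix $\bar\omega$ in it, and let $u=\lceil\kappa/\log K\rceil+2\nu$. On the cluster, $k(\omega,R')\ge u+\nu$ and $|A|\ge n-\nu$. Hence

$$(4.2)\qquad s_i\le R'^2\quad\text{for at least }n+u\text{ indices}.$$

Choose a random branch as follows. If a pair of $\bar s$ has an entry larger than $R^2$, take the half-axis that contains the pair. For each other pair, toss a fair coin. Let $\omega$ be in the cluster. By Lemma 4.1, $s$ agrees with all choices of the first kind. Among the remaining pairs, at most $2\kappa$ are nonzero in $s$, because each of these contains an entry counted by $k(\bar\omega,R)$ or by $k(\omega,R)$. Thus $s$ lies in the random branch with probability at least $4^{-\kappa}$. At the cost of a factor $4^\kappa$ in the density, we may assume that $s$ lies in a fixed branch $D'$.

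At the cost of a further factor $\zeta^{-2\nu}$, we may assume that $x$ lies in a fixed ball of the cover. Let $z$ be its center and $B'$ its intersection with $B$. Let $\hat F$ and $\hat s$ be the linearizations of $F_\omega$ and $s_\omega$ at $z$. Let $y$ be the minimizer of least norm of the convex function

$$\hat P=\hat F+K\operatorname{dist}(\hat s(\cdot),D')\qquad\text{on }B'.$$

The linearization errors on $B'$ are $\lesssim R'^2$. Since $s\in D'\subset D$, we obtain $P_\omega(y)-P_\omega(x)\lesssim R'^2$. By (3.1) and (3.2) with $r=R'^2$, all indices in (4.2) satisfy $|\hat s_i(y)|\lesssim R'^2$.

For almost all $a$, no $n+1$ of the affine functions $\hat s_i$ have a common zero. Hence there is a set $T$ of $u$ indices with

$$(4.3)\qquad0<|\hat s_i(y)|\lesssim R'^2\qquad(i\in T).$$

Fix $T$ and the signs of these numbers, for which there are at most $(2m)^u$ choices. The distance to $D'$ is a sum over the components. Replace the terms with $i\in T$ by the affine functions with which they agree near $y$. The new function is convex and equals $\hat P$ near $y$, so $y$ is still its minimizer of least norm on $B'$. It depends on $a_T$ only through an additive constant. Therefore $y$ is determined by the entries of $\omega$ other than $a_T$, and (4.3) confines each $a_i$ with $i\in T$ to an interval of length $\lesssim\zeta^2\varepsilon^2$.

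Since $4^\kappa\le K^{2u}$ and $2\nu\le u$, the density is at most

$$4^\kappa\,\zeta^{-2\nu}(2m)^u(K^C\zeta^2)^u\le(K^{C+4}\zeta)^u\le K^{-4}.$$

Lemma 3.3 completes the proof. □

It remains to remove a bounded amount of degeneracy. Let $\kappa_*=114^2$.

LEMMA 4.4. *There is an absolute integer $C_3$ with the following property. Outside an event of probability at most $K^{-3}$, every $\omega\in\mathcal G$ with $\deg(\omega,R)\le\kappa_*$ satisfies $\deg(\omega,\eta R)=0$, where $\eta=K^{-C_3}$.*

*Proof.* Consider a cluster of exceptions and fix $E$. The corresponding slice of the cell is a box in the variables $(c,a)$. By Lemma 4.1, at most $K^{2\kappa_*}$ active sets occur. Fix one of them, $A$.

For two perturbations with this active set, (3.3) and (3.5) give $|\bar J_A^T(\lambda-\bar\lambda)|\lesssim\varepsilon$. Thus $\lambda-\bar\lambda$ lies within distance $\lesssim\zeta$ of a fixed subspace of dimension at most $\kappa_*$. We can therefore form at most $\zeta^{-2\kappa_*}$ classes, in each of which the points $z=(x/R,\lambda)$ form a set $\mathcal Z$ of diameter $\lesssim\zeta$.

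Write (3.3) as $\Psi(z)=(c/R,\,a_A/R^2)$. The derivative

$$\Psi'=\begin{pmatrix}W&-J_A^T/R\\-J_A/R&0\end{pmatrix}$$

varies by $\lesssim\zeta$ on the convex hull of $\mathcal Z$.

Fix $\bar z\in\mathcal Z$. We claim that at most $2\kappa_*$ singular values of $\Psi'(\bar z)$ are below $2\vartheta$, where $1\ge\vartheta\gtrsim1$. Take $(\delta,v)$ with both components orthogonal to the singular vectors counted by $j(\bar\omega,R)$, and suppose $|\Psi'(\bar z)(\delta,v)|\le1$. Split $\delta=\delta_0+\delta_1$ orthogonally, with $\delta_0\in\ker\bar J_A$. The second block row gives $|\delta_1|\le1$. Multiplying the first by $\delta_0^T$ and using (3.4) gives $|\delta_0|\lesssim1$. The first row then gives $|v|\lesssim1$. This proves the claim.

Take $C_2$ so large that $\Psi'$ varies by at most $\vartheta$. From now on $C_2$ is fixed, and implicit constants may depend on it. By the claim, there is a matrix $L$ of rank at most $2\kappa_*$ and norm at most $2\vartheta$ such that all singular values of $\Psi'(\bar z)+L$ are at least $2\vartheta$. The map $\tilde\Psi(z)=\Psi(z)+L(z-\bar z)$ is then injective on $\mathcal Z$, and $|(\tilde\Psi')^{-1}|\le1/\vartheta$ there.

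The set $\Psi(\mathcal Z)$ lies in the rescaled box $\hat Q$ of the variables $(c/R,a_A/R^2)$, whose sides are $\gtrsim1$. Hence $\tilde\Psi(\mathcal Z)$ lies in the sum of $\hat Q$ and $2\kappa_*$ segments of length $\lesssim1$. Adding a segment of length $l$ to a convex body in $\mathbb R^N$ that contains a ball of radius $b$ multiplies its volume by at most $1+Nl/b$. Consequently,

$$\int_{\mathcal Z}|\det\tilde\Psi'|\lesssim\operatorname{vol}\hat Q .$$

The matrix $\Psi'(\tilde\Psi')^{-1}=I-L(\tilde\Psi')^{-1}$ has norm at most 3, and at most $2\kappa_*$ of its singular values exceed 1. Therefore

$$|\det\Psi'|\lesssim\min\{1,\sigma_{\min}(\Psi')\}\,|\det\tilde\Psi'|.$$

If $j(\omega,\eta R)\ge1$, then $\sigma_{\min}(\Psi')\le\eta$. By the area formula, these perturbations have relative volume $\lesssim\eta$.

If $0<s_i\le\eta^2R^2$ for some $i$, then $z$ confines $a_i$ to an interval of length $\eta^2R^2$. By the area formula, the mean number of preimages in $\mathcal Z$ of a point of $\hat Q$ is $\lesssim1$. So these perturbations have relative volume $\lesssim\eta^2$.

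Summing over $i$, the classes and the active sets gives density $\lesssim\eta$. Choose $C_3$ large and apply Lemma 3.3. □

**5. Exactness.** We can now prove the first main result.

THEOREM 5.1. *There is an absolute constant $C$ such that, under Assumptions 2.1, the following holds outside an event of probability at most $1/K$. If $\omega\in\mathcal E$, then:*

1. *$\mathrm{MPEC}_\omega$ has a unique global solution $x$. It is strongly stationary and satisfies the MPEC-LICQ.*
2. *For $0<t\le K^{-C\log K/\log\log K}$, every feasible point $y$ of $R_\omega(t)$ satisfies*
$$F_\omega(y)\ge F_\omega(x)+K^{-C}|y-x|^2 .$$
*In particular, $x$ is the unique global solution of $R_\omega(t)$.*

*Proof.* The first part holds on $\mathcal G$ by Section 3.

Suppose that $\deg(\omega,R)\le\kappa$, and apply Lemma 4.2. Either $\deg(\omega,R')<16\sqrt\kappa$, or Lemma 4.3 applies at the scale $R'$ with $\nu=\lfloor16\sqrt\kappa\rfloor$. Outside an event of probability $2K^{-3}$, we obtain in both cases

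$$(5.1)\qquad\deg(\omega,\zeta^4R)\le\frac\kappa{\log K}+56\sqrt\kappa .$$

Iterate (5.1), starting from $R=1$ and $\kappa=m$. If $\kappa\ge\log^2K$, the right side is at most $57\kappa/\log K$. If $\kappa_*\le\kappa\le\log^2K$, it is at most $57\sqrt\kappa\le\kappa/2$. Hence the bound drops to $\kappa_*$ after $O(\log K/\log\log K)$ steps. Lemma 4.4 then gives a deterministic scale

$$\tau=K^{-\Theta(\log K/\log\log K)}\qquad\text{with}\qquad\deg(\omega,\tau)=0.$$

Here we decrease $\tau$ if necessary. The excluded events, together with $\mathcal E\setminus\mathcal G$, have probability at most $1/K$. For the remaining $\omega\in\mathcal E$, we have $\sigma_{\min}(J_A)>\tau$ and $s_i>\tau^2$ for $i\notin A$.

Let $t\le\tau^7$, let $y$ be feasible for $R_\omega(t)$, and put $\delta=y-x$. By (2.1), $P_\omega(y)\le F_\omega(y)+K^2t$. If $|\delta|\ge\tau^3$, the assertion follows from (3.2).

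Let $|\delta|\le\tau^3$. Then $s_{\omega,i}(y)\ge\tau^2/2>t$ for $i\notin A$. By (2.1), the vector $v=s_{\omega,A}(y)$ is nonnegative and vanishes outside $A_+$. Lemma 3.2 gives $\lambda^Tv\gtrsim|v|$. The component $\delta_1$ of $\delta$ orthogonal to $\ker J_A$ satisfies $|\delta_1|\lesssim(|v|+|\delta|^2)/\tau$. Expanding the Lagrangian and using (3.4), we find

$$\begin{aligned}F_\omega(y)-F_\omega(x)&\ge\lambda^Tv+\tfrac12\delta^TW\delta-K^C|\delta|^3\\&\ge K^{-C}(|v|+|\delta|^2)-K^C(|\delta||\delta_1|+|\delta|^3).\end{aligned}$$

The subtracted term is $\lesssim\tau^2(|v|+|\delta|^2)$ and can be absorbed. □

The penalty hypothesis can be replaced by a condition that requires no regularity of the inequality constraints.

COROLLARY 5.1. *In addition to Assumptions 2.1, suppose the following. Whenever $\omega\in\Omega$, $y\in[-1,1]^n$ and $r=\operatorname{dist}(s_\omega(y),D)\le1/K$, some $y'$ with $|y'-y|\le Kr$ satisfies the perturbed equality and complementarity constraints. Then, with probability at least $1-1/K$, either $\mathrm{MPEC}_\omega$ is infeasible or both conclusions of Theorem 5.1 hold, with a larger absolute constant.*

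*Proof.* Let $v(\vartheta)$ be the optimal value after $\vartheta$ is added to all components of $g$, and let it be $\max_BF_\omega$ in case of infeasibility. Changing $\vartheta$ moves $\omega$ along a line, on which $v$ is monotone with total variation $V\lesssim1$. By the weak type maximal inequality, the points of this line from which some forward difference quotient exceeds $M$ in modulus have measure $O(V/M)$. Fubini's theorem shows that, with probability at least $1-K^{-2}$,

$$v(\vartheta)\ge v(0)-K^C\vartheta\qquad\text{for all }\vartheta>0.$$

With probability at least $1-K^{-2}$, we also have $a_i\le\sigma-K^{-4}$ for all $i$.

Suppose that both events occur. Let $y\in B$ have residual $r\le K^{-4}$. Assumption 2.1(3), applied to a shifted $a$, gives $y\in[-1,1]^n$. The point $y'$ violates the inequalities by $\lesssim r$, so $F_\omega(y)\ge v(0)-K^Cr$. For $r>K^{-4}$, the same bound holds because the oscillation of $F_\omega$ on $B$ is $\lesssim1$. Thus a feasible problem has an exact penalty with parameter $K^C$, where we may take an integer $C\ge2$. Apply Theorem 5.1 with $K^C$ in place of $K$. □

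For example, the hypothesis holds if there are no equality constraints, the components of $G$ and $H$ are distinct coordinates of $x$, and $\sigma\le1/(2n)$.

**6. A Matching Example.** We show that the order of the exponent in Theorem 5.1 cannot be improved.

THEOREM 6.1. *There is an absolute constant $c_0>0$ such that, for infinitely many $K$, some problem (1.1) with affine data satisfies Assumptions 2.1 with $\sigma=1/K$ and has the following properties with probability at least $1/4$:*

1. *$\omega\in\mathcal E$, the global solution $x$ is unique, and $\sigma_{\min}(J_A)\ge1/5$.*
2. *For every $t\ge K^{-c_0\log K/\log\log K}$, the problem $R_\omega(t)$ has a feasible descent direction at $x$. Thus $x$ is not stationary for $R_\omega(t)$, and no global solution of $R_\omega(t)$ is feasible for $\mathrm{MPEC}_\omega$.*

The notation of Section 4 is no longer needed. Let $\Lambda$ be a large even integer, and set

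$$q=2^{-\Lambda},\qquad\ell=\lfloor\Lambda/(800\log\Lambda)\rfloor,\qquad\text{so that }\Lambda^{8\ell}\le q^{-1/100}.$$

We build a tree whose root has level $\ell$. Nodes of levels 1 and 2 are leaves. A node of level $i\ge3$ has $\Lambda^3$ children of level $j$ and weight $w$ for each $j\in\{1,\dots,i-2\}$ and each power of two $w\in[q^2,q^{1/2}]$. The root has weight zero. Every node has at most $\Lambda^5$ children, and the number of nodes is $p\le q^{-1/100}$. Sums over $u$ extend over the children of $v$.

For a node $v$ of level $i$, put $\pi_v=(i-1)/(2\ell)$. Put $b_v=q$ if $i=1$ and $b_v=5q^2$ otherwise. Consider

$$(6.1)\qquad\begin{aligned}\min\quad&\sum_v\big(2\alpha_v+2\beta_v+(1+\pi_v)w_v\alpha_v\big)\\ \text{s.t.}\quad&\alpha_v+\beta_v+\sum_uw_u\alpha_u\ge b_v,\qquad0\le\alpha_v\perp\beta_v\ge0\qquad\text{for all }v.\end{aligned}$$

We first take $E=0$ and let the entries of $c$ and $a$ be uniform on $[-q^2,q^2]$. Translating the variables removes the shifts from the pairs. It replaces $b_v$ by a number $\xi_v$ with $|\xi_v-b_v|\le4q^2$. Given all random entries except the shift of the inequality at $v$, the number $\xi_v$ is uniform on an interval of length $2q^2$.

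Let $e_v=\alpha_v+\beta_v$, so that $\alpha_v\in\{0,e_v\}$, and let $z_v=e_v-\xi_v+\sum_uw_u\alpha_u\ge0$. Let $c_v$ and $c_v'$ be the entries of $c$ for $\alpha_v$ and $\beta_v$. Define the cost of the subtree of $v$ by

$$\Phi_v=(1-c_v')e_v+z_v+\sum_u\big((\pi_uw_u-c_u+c_u')\alpha_u+\Phi_u\big).$$

Up to a constant, the perturbed objective is $\Phi_v+(c_v'-c_v)\alpha_v$, evaluated at the root. Each $\Phi_v$ is coercive on the feasible set of its subtree and does not involve $c_v$. Let $e_v^*$ be the smallest value of $e_v$ among its minimizers.

Numbers $\bar e_j\in[q^{j+1/8},\Lambda^{8j}q^j]$ will be chosen below. The children of $v$ are *complete* if, for each of their levels $j$ and each weight, at least two children of that level and weight have $e_u^*\in[\bar e_j,2\bar e_j]$. A node $v$ of level $i$ is *regular* if its children are regular and complete, and

$$(6.2)\qquad e_v^*\le\Lambda^{8i}q^i,\qquad\Phi_v\ge\min\Phi_v+q^{1/4}|e_v-e_v^*|\quad\text{on the feasible set of the subtree}.$$

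LEMMA 6.1. *The numbers $\bar e_j$ can be chosen so that every node $v$ of level $i$ satisfies*

1. $\Pr(v\text{ is not regular})\le\Lambda^{8i}q^{1/50}$,
2. $\mathbb E\big[(q^i/e_v^*)^{1/4};\ v\text{ regular},\ e_v^*>0\big]\le\Lambda^{8i}$,
3. $\Pr(v\text{ regular},\ e_v^*>0)\ge1/3$.

*Proof.* A leaf is always regular, with $e_v^*=\xi_v\in[q^i/2,9q^i]$. Let $i\ge3$, and assume the assertions for lower levels.

*Completeness.* By the second assertion and Markov's inequality, a child $u$ of level $j$ satisfies

$$(6.3)\qquad\Pr(u\text{ regular},\ 0<e_u^*<q^{j+1/8})\le q^{1/50}.$$

Thus $e_u^*\in[q^{j+1/8},\Lambda^{8j}q^j]$ with probability at least $1/4$. This range is covered by at most $\Lambda/4$ intervals $[e,2e]$ with $e$ in the range. Choose $\bar e_j$ so that $[\bar e_j,2\bar e_j]$ has probability at least $1/\Lambda$. The values $e_u^*$ for children of equal level are independent and identically distributed. Hence completeness fails with probability at most $2\Lambda^2\exp(-\Lambda^2/2)$.

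If the children are complete, then every $r\in[0,q^{1/2}\bar e_j]$ can be written as

$$(6.4)\qquad r=\sum_{u\in S}w_ue_u^*+r',\qquad0\le r'\le2q^2\bar e_j,$$

with a set $S$ of children of level $j$. To see this, go through the weights in decreasing order. At weight $w$, at most two subtractions reduce a remainder in $[0,4w\bar e_j]$ to one in $[0,2w\bar e_j]$.

*Reduction to a binary problem.* Suppose that the children are regular. For a binary vector $y$, indexed by the children with $e_u^*>0$, put

$$d(y)=\xi_v-\sum_uw_ue_u^*y_u,\qquad M(y)=\psi(d(y))+\sum_u(\pi_uw_u-c_u+c_u')e_u^*y_u,$$

where $\psi(d)=(1-c_v')d^++d^-$ and $d^\pm=\max(\pm d,0)$.

Given a feasible point, let $y_u=1$ exactly when $\alpha_u>0$. Then $|\alpha_u-e_u^*y_u|\le|e_u-e_u^*|$ for every child. With $d=\xi_v-\sum_uw_u\alpha_u$, we have $e_v=d^++\min(e_v,z_v)$ and $z_v=d^-+\min(e_v,z_v)$. Since $w_u\le q^{1/2}$, property (6.2) of the children yields

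$$(6.5)\qquad\begin{aligned}\Phi_v-\sum_u\min\Phi_u&\ge M(y)+\min(e_v,z_v)+(q^{1/4}-3q^{1/2})\sum_u|e_u-e_u^*|\\&\ge M(y)+|e_v-d(y)^+|.\end{aligned}$$

For every $y$, the left side takes the value $M(y)$ at a feasible point with $e_u=e_u^*$ and $\min(e_v,z_v)=0$. Thus $e_v^*=d(y^*)^+$ for a minimizer $y^*$ of $M$.

*An upper bound.* Suppose that the children are also complete. Fix $y$ and put $\Delta=M(y)-\min M$. Let $r_j$ be $\xi_v$ minus the sum of $w_ue_u^*y_u$ over the children of levels at most $j$. We claim that

$$(6.6)\qquad r_j\le\max\{4\ell\Delta,\ \Lambda^{8(j+2)}q^{j+2}\}\qquad(0\le j\le i-2).$$

This holds for $j=0$. As $r_j\le r_{j-1}$, in the induction step we may assume

$$0<r_j\le r_{j-1}\le\Lambda^{8(j+1)}q^{j+1}\le q^{1/2}\bar e_j.$$

Change $y$ on level $j$ according to (6.4) with $r=r_{j-1}$, and set it to zero on all higher levels. The terms involving $c_u-c_u'$ change by at most $2\Lambda^{5+8j}q^{j+2}$.

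Consider the sum of $\psi$ and the terms $\pi_uw_ue_u^*y_u$ of levels at least $j$. Before the change, it is at least $\frac{j-1}{2\ell}r_{j-1}+\frac1{2\ell}r_j$, because $\psi(d)\ge\frac j{2\ell}d$. After the change, it is at most $\frac{j-1}{2\ell}r_{j-1}+4q^2\bar e_j$. Hence $r_j/(2\ell)\le\Delta+6\Lambda^{5+8j}q^{j+2}$, which proves (6.6).

*First assertion.* Condition on all random entries except the $c_u$ and the shift of the inequality at $v$. This fixes the subtree problems of the children. Let $\mathrm{gap}=\min_{y\ne y^*}M(y)-M(y^*)$. The difference between the minima of $M$ over $y_u=1$ and over $y_u=0$ is affine in $c_u$, with slope $-e_u^*$. Therefore

$$(6.7)\qquad\Pr(\mathrm{gap}<\gamma)\le\gamma/\gamma_0,\qquad\text{where }\frac1{\gamma_0}=q^{-2}\Big(1+\sum_{e_u^*>0}\frac1{e_u^*}\Big).$$

Suppose that the children are regular and complete, and that none of the events in (6.3) occurs. Then $\mathrm{gap}\ge q^{i+1/6}$, except with probability at most $2\Lambda^5q^{1/24}$. In that case, (6.6) with $r_{i-2}=d(y)$ gives

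$$|d(y)^+-d(y^*)^+|\le q^{-1/4}\big(M(y)-M(y^*)\big)\qquad\text{for all }y.$$

Together with (6.5) and (6.6), this proves (6.2). Adding the failure probabilities gives the first assertion.

*Second assertion.* Keep the conditioning, with regular children, and let $\gamma\le q^2$. If $\mathrm{gap}\ge\gamma$, then $y^*$ stays the unique minimizer when $\xi_v$ changes by less than $\gamma/4$, and $d(y^*)$ changes with $\xi_v$. On an interval shorter than $\gamma/4$, the values of $\xi_v$ with $\mathrm{gap}\ge\gamma$ and $0<e_v^*\le\vartheta$ thus have measure at most $\vartheta$. Using (6.7) with $\gamma=\sqrt{\vartheta\gamma_0}$, we get

$$\Pr(0<e_v^*\le\vartheta)\le\gamma/\gamma_0+5\vartheta/\gamma=6\sqrt{\vartheta/\gamma_0}\qquad(\vartheta\le\gamma_0).$$

The conditional expectation of $(q^i/e_v^*)^{1/4}$ over the event $e_v^*>0$ is therefore at most

$$7(q^i/\gamma_0)^{1/4}\le7\Big(1+\sum_{e_u^*>0}(q^{i-2}/e_u^*)^{1/4}\Big).$$

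Taking expectations gives at most $7(1+\Lambda^{5+8(i-2)})\le\Lambda^{8i}$.

*Third assertion.* Let the children be regular and complete. By (6.4) with $j=1$, we have $|\min M|\le\Lambda^{14}q^3$ on the whole range of $\xi_v$, which has length $2q^2$. Hence the derivative of $\min M$ with respect to $\xi_v$ has mean $o(1)$ as $\Lambda\to\infty$. Almost surely, this derivative is $1-c_v'$ if $e_v^*>0$ and $-1$ otherwise. So $e_v^*>0$ with conditional probability $1/2+o(1)$. By the first assertion, $v$ is regular with probability $1-o(1)$, and the claim follows. □

*Proof of Theorem 6.1.* We continue with $E=0$. With probability at least $1/3$, the root $v$ is regular and $e_v^*>0$. Assume this. Since $|c_v'-c_v|<q^{1/4}$, the recursive construction after (6.5) gives a global solution $x^\circ$, which we express in the untranslated variables. Its entries are $O(\Lambda^8q)$.

At every node, one member of the pair vanishes and $\min(e,z)=0$. So at least two of the three constraints of each node are active. Almost surely at most $n=2p$ constraints are active in total, and hence exactly two at each node. Up to a matrix of norm at most $\sqrt{pq}$, the matrix $J_A$ is block diagonal, and each block consists of two of the rows $(1,0)$, $(0,1)$, $(1,1)$. Thus $|J_A^{-1}|\le4$.

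By completeness, the root has a child $u$ of level $\ell-2$ and weight $q^{1/2}$ with $e_u^*\ge\bar e_{\ell-2}$. Applying (6.6) to $y^*$ gives $r_{\ell-3}<w_ue_u^*$. Since $d(y^*)>0$, it follows that $y_u^*=0$. Therefore

$$(6.8)\qquad(\alpha_u,\beta_u)=(0,e_u^*),\qquad0<e_u^*<q^{\ell-3}.$$

Let $\delta$ be the column of $J_A^{-1}$ that belongs to the constraint $\alpha_u=0$. It raises $\alpha_u$ by 1, lowers $\beta_u$ by 1, and lowers the positive member of the root pair by $w_u$. The slope of the objective along $\delta$ is at most $-(1-\pi_u)w_u+5q^2\le-q^{1/2}/3$.

We next show that $x^\circ$ is a sharp minimizer of a penalty function. A point with $\ell_1$ residual $r$ becomes feasible after a move of $\ell_1$ length at most $3r$: project the pairs onto $\mathcal C$, and then enlarge them until the inequalities hold. Hence $x^\circ$ minimizes the penalty function $P^\circ$ with parameter 9. Apply Lemma A.1 on $[-2/q,2/q]^n$ with

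$$\varphi(y)=q^{5/2}\Big(\varrho|y|^2+\sum_i\chi_\varrho(s_{\omega,i}(y))\Big),$$

and let $\varrho\to0$ as in Lemma 3.1. Outside an event of probability at most $8pq^{1/2}=o(1)$, we obtain on this cube

$$(6.9)\qquad P^\circ(y)-P^\circ(x^\circ)\ge q^{5/2}|J_A(y-x^\circ)|\ge\tfrac14q^{5/2}|y-x^\circ|.$$

Now we include the matrix perturbation. Fix $c$ and a matrix $E$ with $|E|_\infty\le q^3$. Let $S$ be the set of all $a$ with $|a|_\infty\le q^2-q^3$ for which the above properties hold. Averaged over $c$, its probability is at least $1/3-o(1)$. Put

$$\Theta(a)=a-Ex^\circ(a)\qquad(a\in S).$$

Then $|\Theta(a)|_\infty\le q^2$. The constraint functions for $(c,\Theta(a),E)$ and for $(c,a,0)$ differ by $E(y-x^\circ)$. By (6.9), $x^\circ$ is also the unique minimizer of the new penalty function, and its constraint values are unchanged. In particular, $\Theta(a)$ determines $x^\circ$ and thus $a$, so $\Theta$ is injective.

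On each part of $S$ with a fixed active set, $x^\circ(a)$ is affine with derivative of norm at most 4. There $\det\Theta'=1-o(1)$. The probability of $\Theta(S)$, averaged over $c$, is therefore at least $1/4$.

For these perturbations, $\sigma_{\min}(J_A+E_A)\ge1/5$. The direction $\delta$, computed from $J_A+E_A$, changes by $O(pq^3)$ and remains a descent direction. It keeps all active constraints at zero except $\alpha_u=0$. By (2.2) and (6.8), it is feasible for the relaxed problem whenever $t\ge q^{\ell-3}$.

Finally, multiply the variables and the constraints by $q$, and the objective by $q^2$. Then all entries of $c$, $a$ and $E$ are uniform on $[-q^3,q^3]$. Add the constraints $-1/2\le x_i\le1/2$, which remain inactive at the solution after perturbation. Assumptions 2.1 hold with $K=1/\sigma=q^{-3}$, and the penalty with parameter $K$ is exact. The descent direction is feasible for all $t\ge q^{\ell-2}=K^{-(\ell-2)/3}$, and $\ell=\Theta(\log K/\log\log K)$. □

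The two theorems determine the length of the outer loop of [VU10].

COROLLARY 6.1. *Fix $t_0>0$ and $0<\rho<1$. Solve $R_\omega(\rho^kt_0)$ globally for $k=0,1,\dots$, and stop when the solution satisfies the complementarity constraints exactly.*

1. *Under Assumptions 2.1, outside an event of probability at most $1/K$, every $\omega\in\mathcal E$ leads to termination at the global solution within $O(\log^2K/\log\log K)$ iterations.*
2. *For the problems of Theorem 6.1, with probability at least $1/4$ we have $\omega\in\mathcal E$ and $\Omega(\log^2K/\log\log K)$ iterations are needed.*

*Proof.* Compare $\rho^kt_0$ with the thresholds in Theorems 5.1 and 6.1. □

### Appendix A.

We prove the two auxiliary estimates used above.

LEMMA A.1. *Let $F$ be continuous on a compact cube $X\subset\mathbb R^n$. Let $\varphi$ be $C^2$ near $X$ and strictly convex on $X$, with $|\nabla\varphi|_\infty\le\gamma<\sigma$ on $X$. If $c$ is uniform on $[-\sigma,\sigma]^n$, then with probability at least $1-n\gamma/\sigma$ there is $x\in X$ such that*

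$$F(y)-F(x)-c^T(y-x)\ge\varphi(y)-\varphi(x)-\nabla\varphi(x)^T(y-x)\qquad\text{for all }y\in X.$$

*Proof.* The function $V(b)=\max_{y\in X}\big(b^Ty-F(y)+\varphi(y)\big)$ is finite and convex. For almost every $b$, the maximizer is unique and equals $x(b)=\nabla V(b)$. The asserted inequality then holds for $x=x(b)$ and

$$c=T(b):=b+\nabla\varphi(x(b)).$$

By strict convexity, $c$ determines $x$ and hence $b$. So $T$ is injective.

By Alexandrov's theorem [RW98, Theorem 13.51], $\nabla V$ is almost everywhere differentiable relative to its domain, with a symmetric positive semidefinite derivative. Thus $\det T'=\det(I+\nabla^2\varphi\,\nabla^2V)\ge1$ almost everywhere. Up to a null set, the domain of $T$ splits into countably many sets on which $T$ is Lipschitz, so the area formula applies [Fed69, 3.1.8 and 3.2.5]. It shows that $T$ does not decrease volume. Finally, $T$ maps almost all of $[-\sigma+\gamma,\sigma-\gamma]^n$ into $[-\sigma,\sigma]^n$, and $(1-\gamma/\sigma)^n\ge1-n\gamma/\sigma$. □

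LEMMA A.2. *Let $Y$ be an $(l+u)\times(l+w)$ matrix with $u,w\ge1$ and both dimensions at most $K$. Let its entries be independent and uniform on intervals of length $b$. Then*

$$\Pr(\sigma_{l+1}(Y)\le\vartheta)\le(2K^3\vartheta/b)^{uw}.$$

*Proof.* The case $l=0$ is immediate. Otherwise, choose an $l\times l$ submatrix whose determinant has maximal modulus. Almost surely all square submatrices are nonsingular. Let $\gamma$ be an entry of the Schur complement, and let $\hat Y$ be the corresponding bordered submatrix of order $l+1$. By Cramer's rule and maximality, $1/\gamma$ is an entry of largest modulus of $\hat Y^{-1}$. Hence $|\gamma|\le(l+1)\sigma_{\min}(\hat Y)\le K\sigma_{l+1}(Y)$, which is the estimate of [GT01].

There are at most $K^{u+w}\le K^{2uw}$ positions for the submatrix. Fix one, and condition on the entries of $Y$ in its rows and columns. Each of the remaining $uw$ entries must then lie in an interval of length $2K\vartheta$. □
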